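# Structural identifiability of generic stochastic differential equations with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for structure learning with stochastic differential equations (SDEs) usually requires every variable to be measured. We study diagonal-noise SDEs of which only some coordinates, possibly one, are observed. The true drift is assumed analytic and generic, which holds almost surely under nondegenerate Gaussian process priors, and every variable is assumed to be an ancestor of an observed one. For processes started from an unknown fixed state outside a null set, we prove that the true system is the unique smallest fixed-start explanation of the observed law, up to a change of hidden coordinates. This holds for every graph with self-loops, and competing models need not be generic. The number of hidden variables and the effects of interventions on observed variables are thereby identified. With constant diffusion, so is the whole graph, as the sparsest one. We also prove identifiability among generic constant-diffusion models with an unknown initial distribution, under growth, separation and graphical conditions. The graphical condition holds, for example, when every hidden variable has an observed child.

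## 1 Introduction

Recordings of a gene network or a neural circuit rarely cover all of its components. The missing variables confound the measured ones, mediate between them and respond to them. A graph learned from such data has a causal meaning only if these influences can be distinguished from direct effects.

Wang et al. (2024) introduced SCOTCH, which learns the graph of an SDE with diagonal noise, and studied its identifiability. In their model every coordinate of the state has its own noisy measurement. Existing work on unmeasured coordinates typically recovers an equivalence class of graphs, or identifies a particular effect from an assumed graph and an instrument. The difficulty is clearest for constant diffusion. The path law is then equivalent to that of a Brownian motion, so the hidden path is not a function of the observed path. Neither delay coordinates nor quadratic variations can reconstruct it.

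We show that the hidden *mechanisms* can nevertheless be recovered. Our contributions are as follows.

1. For generic analytic drifts, arbitrary analytic diagonal diffusion and almost every fixed initial state, we prove that the true system is the unique fixed-start model of minimal dimension (Theorem 4.1). Cycles, feedback from observed to hidden variables, and hidden chains of any length are allowed. Among constant-diffusion models of that dimension, the true graph is the unique sparsest one.
2. For generic constant-diffusion models, we allow an unknown initial distribution, under growth, separation and graphical conditions (Theorem 4.2). The proof uses polynomial identities of vector fields to express moments of hidden quantities through the observed law.
3. We deduce posterior consistency for the dimension and the full graph in both constant-diffusion settings (Corollary 4.3). We also show that some restriction on competing models is necessary (Proposition 3.2).

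## 2 Preliminaries

**Itô diffusion and its graph.** Let $G$ be a directed graph on $\{1,\dots,D\}$ containing all self-loops, with parent sets $\mathrm{Pa}(i)\ni i$. A *model* on $G$ is an SDE

$$dZ_{t,i}=f_i(Z_t)\,dt+g_i(Z_t)\,dW_{t,i},\qquad i=1,\dots,D,$$

where $f_i,g_i$ depend only on $z_{\mathrm{Pa}(i)}$ and $Z_0$ is independent of the Brownian motion $W$. Its generator is $L=\sum_i(\frac12g_i^2\partial_i^2+f_i\partial_i)$. Bars denote a second model, whose dimension may differ.

**Partial observation.** A nonempty set $V$ of nodes is observed, and the remaining set $H$ is hidden. We see $X_t=Z_{t,V}+\epsilon_t$, where the errors at distinct times are i.i.d., centred and independent of $Z$. The *observed law* is the family of joint laws of $X$ at finitely many distinct times in $(0,T)$, for an arbitrary fixed $T>0$.

The average of $X$ over $n$ times in $(t,t+1/n)$ converges in probability to $Z_{t,V}$. The observed law therefore determines the law of $Z_V$, even when the error distribution is unknown.

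**Causal equivalence.** Two models are *causally equivalent* if $D=\bar D$ and an analytic diffeomorphism

$$\Phi(z_V,z_H)=(z_V,\Phi_H(z_H))$$

carries the generator and initial law of one to those of the other. Such a map matches $f_i$ and $g_i$ separately for each $i\in V$, and so it also matches the hidden part of the generator. Equivalent models thus have the same direct dependences among observed variables. They also give the same observed law after observed variables are clamped, or their mechanisms are replaced by functions of observed variables.

Two graphs are *isomorphic* if they agree after relabelling hidden nodes.

## 3 Generic models with hidden variables

All models in this paper satisfy the first assumption below.

**Assumption 1 (Regularity).** The functions $f_i,g_i$ are real analytic and globally Lipschitz, and $g_i>0$.

**Assumption 2 (Generic mechanisms).** Every node has a directed path to $V$. The functions $\partial^\alpha f_i$, over all $i$ and all multi-indices $\alpha$ supported on $\mathrm{Pa}(i)$, are algebraically independent over the field generated over $\mathbb Q$ by the $g_j$ and their derivatives.

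Nodes with no path to $V$ can be deleted without affecting the data. The second condition says that the drift obeys no algebraic differential equation beyond those imposed by the graph. The diffusion need not be generic and may be constant.

A point is *regular* if every integer polynomial in $f$, $g$ and their derivatives that vanishes there vanishes identically. There are countably many such polynomials, so almost every point is regular.

Two further assumptions are needed only for random initial states. Call $S\supseteq V$ *rooted* if each of its nodes has a directed path to $V$ inside $S$.

**Assumption 3 (Short feedback).** For every rooted $S$, each node outside $S$ that has a parent in $S$ also has a child in $S$.

This holds in each of the following cases:

- Every hidden node has an observed child, with all other edges arbitrary.
- Every edge into a hidden node is reciprocated.
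- Apart from self-loops, the graph is a tree directed towards a single observed root.

The last two cases allow hidden variables at any distance from the observations.

The final assumption concerns constant diffusion, with coordinates rescaled so that $g_i=1$. Put $\Omega_{ij}=\partial_if_j-\partial_jf_i$. For adjacent $i\ne j$, let $\mathrm{Pa}_{ij}$ consist of $\mathrm{Pa}(j)$ if $i\to j$, together with $\mathrm{Pa}(i)$ if $j\to i$. These are the arguments of $\Omega_{ij}$.

**Assumption 4 (Separation).** Let $i\ne j$ be adjacent and $z_i=z_i'$. If $s\mapsto\Omega_{ij}(z+se_i)$ is a linear combination of the functions $s\mapsto\Omega_{il}(z'+se_i)$, $l\ne i$, then $z$ and $z'$ agree on $\mathrm{Pa}_{ij}$.

**Proposition 3.1 (Genericity).** *Fix $g$ and a graph in which every node has a path to $V$. Draw the $f_i$ independently from Gaussian processes on $\mathbb R^{\mathrm{Pa}(i)}$ with analytic Lipschitz paths, such that every finite family of distinct derivative evaluations has a density. Then Assumption 2 holds almost surely. If $g$ is constant, so does Assumption 4.*

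One such prior is $f_i(z)=-z_i+e^{-|z_{\mathrm{Pa}(i)}|^2}\sum_\alpha\xi_{i\alpha}z^\alpha/\alpha!$, with independent standard normal $\xi_{i\alpha}$ and $\alpha$ supported on $\mathrm{Pa}(i)$. All its derivatives of positive order are bounded.

Genericity of the true model cannot suffice on its own.

**Proposition 3.2 (Unrestricted competitors).** *Take any model with $g=1$ and two non-adjacent observed nodes. There is a constant-diffusion model with one more hidden node, a random initial state and the same observed law, in which the drift of each of these two nodes depends on the other.*

We therefore compare the truth either with models that are no larger, or with models that are themselves generic.

## 4 Theoretical considerations

We ask what the observed law identifies when the initial state is fixed, what it identifies when that state is random, and whether a posterior finds the answer. All proofs are in Appendix A.

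### 4.1 Structure identifiability from a fixed initial state

**Theorem 4.1 (Uniqueness of the minimal model).** *Let a model satisfy Assumptions 1–2 and start at a regular point. Let a second model satisfy Assumption 1, start at any fixed point, and have the same observed law. Then:*

1. *$\bar D\ge D$.*
2. *If $\bar D=D$, the models are causally equivalent.*
3. *If $\bar D=D$ and both diffusions are constant, then $\Phi$ is affine and $\bar G$ has at least as many edges as $G$. Equality holds only if the graphs are isomorphic.*

Neither the initial state nor the graph needs to be known. In particular, for constant diffusion, the law of a single coordinate determines the network of all its ancestors as the smallest and sparsest fixed-start explanation.

The proof shows that multiplication by a hidden coordinate is a limit of operators built from $L$ and the observed coordinates. Each such limit has a counterpart in the competing model. A dimension count makes this correspondence an algebra homomorphism, and a bound on differential order then forces it to be a change of variables.

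### 4.2 Structure identifiability from an unknown initial distribution

**Theorem 4.2 (Random initial states).** *Let two models have constant diffusion and satisfy Assumptions 1–4. Suppose that in both, all drift derivatives of positive order are bounded and $\mathbb Ee^{c|Z_0|}<\infty$ for some $c>0$. If their observed laws agree, then the models are causally equivalent through an affine map, and their graphs are isomorphic.*

This includes stationary processes whose invariant law has an exponential moment. Approximation at one point no longer helps here, because the data average over hidden states. We construct instead polynomials in $L$ and the observed coordinates that are *exactly* multiplication by functions of hidden variables, in both models at once.

### 4.3 Consistency

**Corollary 4.3 (Recovery of the full graph).** *Place a prior on a standard Borel family of constant-diffusion models of varying dimension. Suppose either that all of them satisfy Assumptions 1–2 and start at regular points, or that all satisfy the hypotheses of Theorem 4.2. Observe independent series, each at the points of an independent unit-rate Poisson process on $(0,T)$. For prior-almost every model, the posterior probability of its dimension and graph isomorphism class tends to one almost surely as the number of series grows.*

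## 5 Related work

**Continuous-time causal models.** Hansen and Sokol (2014) showed, for fully observed SDEs, that the generator determines intervention distributions. Wang et al. (2024) used generators to study graph identifiability under diagonal noise. With hidden processes, local independence gives Markov equivalence classes (Mogensen and Hansen, 2020). Pennig et al. (2026) identify a drift component from an instrument and an assumed graph. Garcez Vicente and Salehkaleybar (2026) use instruments in stationary linear SDEs. Our results need no instrument or known graph, but they rely on generic nonlinearity and do not cover linear models.

**Latent states and realization.** Hasan et al. (2022) and Y. Wang et al. (2026) identify latent SDEs seen through injective maps, and Takens (1981) reconstructs deterministic states from delays. In those settings the state can be recovered from the noiseless signal. Minimal realizations are unique for deterministic nonlinear control systems (Sussmann, 1977; Fliess, 1983), and linear stochastic realization is treated by Lindquist and Picci (2015). Veeravalli and Raginsky (2024) discuss the nonlinear stochastic problem. We know of no earlier uniqueness theorem for generic nonlinear SDEs observed through a subset of their coordinates.

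**Algebraic tools.** Commutators of a generator with observations form the estimation algebra of nonlinear filtering (Brockett and Clark, 1980), where $\Omega$ appears in work of Wong (1987). Our use of words in operators follows Fliess (1983). The dimension count is a Gelfand–Kirillov growth argument, and Lemma A.2 is the classical linear compactness principle. Counting degrees to obtain identities of vector fields is also classical (Razmyslov, 1994; Dzhumadil'daev, 2004). Lemma A.4 is a directed version of a fact about graph operator systems (Ortiz and Paulsen, 2015). Proposition 3.2 is an instance of the Markov functions of Rogers and Pitman (1981).

## 6 Conclusion

In the settings above, generic nonlinearity makes the hidden ancestors of an observed process identifiable from observational data. Three limitations remain.

First, our statements concern exact laws and exact posteriors. They give no rates and no guarantee for a variational approximation. Second, Assumption 2 excludes polynomial drifts, drifts that are additive across several parents, and finite tanh networks. Third, we identify edges involving hidden nodes only for constant diffusion, and we treat random initial states only under the extra hypotheses of Theorem 4.2. We do not know whether Assumption 3 can be removed.

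## References

- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Brockett, R. and Clark, J. (1980). The geometry of the conditional density equation. In *Analysis and Optimisation of Stochastic Systems*.
- Dzhumadil'daev, A. (2004). N-commutators. *Comment. Math. Helv.* 79.
- Fliess, M. (1983). Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives. *Invent. Math.* 71.
- Garcez Vicente, A. L. and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.
- Hansen, N. R. and Sokol, A. (2014). Causal interpretation of stochastic differential equations. *Electron. J. Probab.* 19.
- Hasan, A., Pereira, J., Farsiu, S. and Tarokh, V. (2022). Identifying latent stochastic differential equations. *IEEE Trans. Signal Process.* 70.
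- Kobayashi, S. and Nomizu, K. (1963). *Foundations of Differential Geometry*, Vol. I. Interscience.
- Lindquist, A. and Picci, G. (2015). *Linear Stochastic Systems*. Springer.
- Mogensen, S. W. and Hansen, N. R. (2020). Markov equivalence of marginalized local independence graphs. *Ann. Statist.* 48.
- Ortiz, C. and Paulsen, V. (2015). Lovász theta type norms and operator systems. *Linear Algebra Appl.* 477.
- Pennig, L., Mogensen, S. W. and Kilbertus, N. (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.
- Razmyslov, Yu. (1994). *Identities of Algebras and Their Representations*. AMS.
- Rogers, L. C. G. and Pitman, J. (1981). Markov functions. *Ann. Probab.* 9.
- Sussmann, H. (1977). Existence and uniqueness of minimal realizations of nonlinear systems. *Math. Systems Theory* 10.
- Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
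- Veeravalli, T. and Raginsky, M. (2024). Revisiting stochastic realization theory using functional Itô calculus. arXiv:2402.10157.
- Wang, B., Jennings, J. and Gong, W. (2024). Neural structure learning with stochastic differential equations. *ICLR*. arXiv:2311.03309.
- Wang, Y., Wang, W., Li, H., Gong, M. and Zhang, K. (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
- Wong, W. S. (1987). On a new class of finite dimensional estimation algebras. *Systems Control Lett.* 9.

## A Identifiability with hidden variables

### A.1 Definitions and auxiliary lemmas

We identify a function with the operator of multiplication by it, and set

$$M_i=[L,z_i]=g_i^2\partial_i+f_i.$$

Let $K$ be the field generated over $\mathbb Q$ by $f$, $g$ and their derivatives. Every element of $K$ is analytic at a regular point. For a fixed node $i$, let $K_k$ be the subfield obtained by omitting the generators $\partial^\alpha f_i$ with $\alpha_i>k$. Then $K=\bigcup_kK_k$ and $\partial_iK_k\subseteq K_{k+1}$, while $\partial_jK_k\subseteq K_k$ for $j\ne i$.

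When working at a point, we translate it to the origin. Let $\mathcal D$ be the algebra of differential operators with coefficients in $\mathbb R[[z]]$. A sequence in $\mathcal D$ *converges* if its orders are bounded and each Taylor coefficient is eventually constant. Sums and products respect these limits.

**Lemma A.1 (Parents from commutators).** *Suppose Assumption 2 holds and the origin is regular. Fix $i$ and put $w=g_i^2$. Let $Y_1$ have order at most two, with $Y_1+\frac12w\,\partial_i^2f_i$ having coefficients in $K_1$, and define $Y_{k+1}=[M_i,Y_k]$. Then every polynomial in $z_{\mathrm{Pa}(i)}$ is a limit of linear combinations of the operators $z_i^lY_k$. This applies to $Y_1=[M_i,L]$.*

*Proof.* In $[M_i,L]$, the only term involving $\partial_i^2f_i$ comes from the summand $-Lf_i$ of $[f_i,L]$. This proves the last sentence. Induction gives

$$Y_k=F_k+Q_k,\qquad F_k=-\tfrac12w^k\,\partial_i^{k+1}f_i,$$

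where $Q_k$ has order at most two and coefficients in $K_k$. The function $F_k$ depends only on $z_{\mathrm{Pa}(i)}$.

Write $z=(z_i,y)$ and fix $m$. Let $q_k\in K_k^b$ list all $y$-derivatives of order at most $m$ of the coefficients of $Q_k$. Let $p_k\in K^a$ list the $\partial^\alpha F_k$ with $|\alpha|\le m$ and $\alpha$ supported on $\mathrm{Pa}(i)\setminus\{i\}$. The vector $p_k$ is an invertible triangular $K_k$-linear transform of $(\partial^\alpha\partial_i^{k+1}f_i)_\alpha$. By Assumption 2, no nontrivial $K_k$-linear combination of its entries lies in $K_k$.

We claim that the $K$-span of the vectors $(q_k,p_k)$ contains $0\oplus K^a$. Otherwise there are vectors $\xi$ and $\eta\ne0$ over $K$ with $\xi\cdot q_k+\eta\cdot p_k=0$ for every $k$. For large $k$ their entries lie in $K_k$, which contradicts the preceding paragraph.

For each such $\alpha$, choose $\lambda_k\in K$, almost all zero, with $\sum_k\lambda_k(q_k,p_k)=(0,e_\alpha)$. Restricting this identity to $y=0$ shows that $\sum_k\lambda_k(z_i,0)Y_k$ equals $y^\alpha/\alpha!$, up to coefficients of degree greater than $m$ in $y$. Truncate the series $\lambda_k(z_i,0)$ at degree $m$ and let $m\to\infty$. Multiplying by powers of $z_i$ gives the remaining monomials. ∎

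**Lemma A.2 (Lifting limits).** *Let $\mathcal W\subseteq\mathcal D\times\bar{\mathcal D}$ be a linear space of pairs of order at most two. If $B$ is a limit of first components, then some pair $(B,\bar B)$ is a limit of elements of $\mathcal W$.*

*Proof.* Let $C_{m,n}$ be the set of $m$-jets of second components of those pairs whose first component has the $n$-jet of $B$. These are nonempty finite-dimensional affine spaces that decrease in $n$. They therefore stabilize at some $C_m$, and truncation maps $C_{m+1}$ onto $C_m$. A compatible sequence of jets defines $\bar B$. Since $C_m\subseteq C_{m,m}$, some element of $\mathcal W$ has the $m$-jet of $(B,\bar B)$ for every $m$. ∎

Let $\mathcal F_n$ be the space of linear functionals on power series in $d$ variables that depend only on terms of degree at most $n$. Its dimension is $\binom{n+d}{d}$.

**Lemma A.3 (Small kernels).** *For a nonzero formal differential operator $E$ in $d$ variables, the map $\ell\mapsto\ell\circ E$ on $\mathcal F_n$ has kernel of dimension $O(n^{d-1})$.*

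*Proof.* Write $Ez^\beta=\sum_{\gamma\in\mathbb Z^d}p_\gamma(\beta)z^{\beta+\gamma}$ with polynomials $p_\gamma$. The coordinates of the $\gamma$ that occur are bounded below, so there is a least $\gamma_0$ with $p_{\gamma_0}\ne0$ in degree-lexicographic order.

Let $\ell_\alpha$ extract the coefficient of $z^\alpha$. If $\alpha-\gamma_0\in\mathbb N^d$ and $p_{\gamma_0}(\alpha-\gamma_0)\ne0$, the largest index in $\ell_\alpha\circ E$ is $\alpha-\gamma_0$. These images are linearly independent. All but $O(n^{d-1})$ indices with $|\alpha|\le n$ satisfy both conditions. ∎

**Lemma A.4 (Graphs under rigid motions).** *Suppose $g=\bar g=1$, the first model satisfies Assumption 2, and $\bar f(Rz+c)=Rf(z)$, where $R$ is orthogonal and $Re_i=e_i$ for $i\in V$. Then $\bar G$ has at least as many edges as $G$, with equality only if the graphs are isomorphic.*

*Proof.* The functions $\partial_jf_i$, $j\in\mathrm{Pa}(i)$, are linearly independent over $\mathbb R$. Otherwise every maximal minor of $(\partial^\beta\partial_jf_i)_{\beta,(i,j)}$ would vanish. By Assumption 2, these minors would vanish for every drift on $G$. This fails for $f_i=\sum_{j\in\mathrm{Pa}(i)}z_j^{i+2}$.

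The Jacobians of $f$ thus span the space $\mathcal M_G$ of all matrices supported on the edges of $G$. Hence $R\mathcal M_GR^\top\subseteq\mathcal M_{\bar G}$, which proves the inequality.

Suppose equality holds. Let $\mathcal B_G$ consist of the matrices $B$ such that multiplication by $B$ or $B^\top$, on either side, preserves $\mathcal M_G$. This algebra is closed under transposition and contains all diagonal matrices. It is therefore the full block-diagonal algebra of a partition of the nodes. Since $R\mathcal B_GR^\top=\mathcal B_{\bar G}$, the map $R$ sends blocks onto blocks.

Choose a permutation matrix $\Pi$ that fixes $V$ and matches the blocks in the same way. Then $\Pi^\top R\in\mathcal B_G$, so conjugation by this matrix preserves $\mathcal M_G$. It follows that $\Pi\mathcal M_G\Pi^\top=\mathcal M_{\bar G}$. ∎

### A.2 Identifiability from a fixed initial state

*Proof of Theorem 4.1.* The observed initial values agree, so we may translate both initial states to zero. Call a unital subalgebra of $\mathcal D\times\bar{\mathcal D}$ *matched* if all its pairs satisfy

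$$(B1)(0)=(\bar B1)(0).$$

**Step 1: the data give a matched algebra.** For $\varphi_1,\dots,\varphi_n\in C_c^\infty(\mathbb R^V)$, there is an asymptotic expansion as $s\downarrow0$,

$$\mathbb E\prod_{a=1}^n\varphi_a(Z_{s_1+\dots+s_a,V})\sim\sum_{k\in\mathbb N^n}\frac{s^k}{k!}\,(L^{k_1}\varphi_1\cdots L^{k_n}\varphi_n1)(0).$$

To see this, cut off the coefficients smoothly outside a ball. The error is smaller than every power of $s_1+\dots+s_n$. Then write the expectation through the semigroup and apply Dynkin's formula repeatedly, starting from the innermost factor.

Taking the $\varphi_a$ equal to monomials near zero shows that the algebra $\mathcal A_0$ generated by $(L,\bar L)$ and $(z_i,\bar z_i)$, $i\in V$, is matched. By Zorn's lemma it lies in a maximal matched algebra $\mathcal A$. Limits of sequences in $\mathcal A$ again form a matched algebra, so $\mathcal A$ is closed under limits.

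**Step 2: the dimension bound.** Give $z^\alpha\partial^\beta$ the weight $|\alpha|-|\beta|$. Let $\mathcal D^{\ge r}$ consist of the operators all of whose terms have weight at least $r$. Then $\mathcal D^{\ge r}\mathcal D^{\ge r'}\subseteq\mathcal D^{\ge r+r'}$.

Let $\mathcal R$ be the algebra generated by $L$ and $z_V$. The set $\bigcap_r(\mathcal R+\mathcal D^{\ge r})$ is an algebra closed under limits. By Lemma A.1, if it contains $z_i$, it contains $z_j$ for all $j\in\mathrm{Pa}(i)$. It therefore contains every $z_j$ and every $M_j$. Consequently $\mathcal R$ has elements

$$B_j\in\partial_j+\mathcal D^{\ge0},\qquad C_j\in z_j+\mathcal D^{\ge2}\qquad(j=1,\dots,D).$$

Write $B^\alpha=B_1^{\alpha_1}\cdots B_D^{\alpha_D}$, and similarly $C^\beta$. Counting weights gives

$$(B^\alpha C^\beta1)(0)=\alpha!\,\mathbf 1_{\alpha=\beta}\qquad\text{when }|\beta|\ge|\alpha|.$$

The matrix with entries $(B^\alpha C^\beta1)(0)$, $|\alpha|,|\beta|\le n$, is thus invertible.

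Choose partners $\bar B_j,\bar C_j$ in $\mathcal A_0$, and let $q\ge1$ bound the orders of the $\bar B_j$. Write $\delta$ for evaluation at zero. By matching, the $\binom{n+D}{D}$ functionals $\delta\circ\bar B^\alpha$, $|\alpha|\le n$, are linearly independent on the series $\bar C^\beta1$. They lie in $\mathcal F_{qn}$, which has dimension $O(n^{\bar D})$. Hence $\bar D\ge D$.

From now on, assume $\bar D=D$.

**Step 3: partners are unique.** Let $\mathcal N_1=\{\delta\circ\bar B:(B,\bar B)\in\mathcal A\}$. Let $\mathcal N_0\subseteq\mathcal N_1$ consist of the functionals that vanish on $\bar C1$ for all $(C,\bar C)\in\mathcal A$. Put $d_a(n)=\dim(\mathcal N_a\cap\mathcal F_n)$. Step 2 gives

$$d_1(qn)-d_0(qn)\ge\binom{n+D}{D}.\tag{1}$$

Suppose $(0,E)\in\mathcal A$, with $E\ne0$ of order $r$. By matching, composition with $E$ maps $\mathcal N_1\cap\mathcal F_n$ into $\mathcal N_0\cap\mathcal F_{n+r}$. Using Lemma A.3 and $\dim(\mathcal F_{n+r}/\mathcal F_n)=O(n^{D-1})$, we obtain

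$$d_1(n)\le d_0(n+r)+O(n^{D-1})\le d_0(n)+O(n^{D-1}).$$

This contradicts (1). Hence $\mathcal A$ is the graph of an algebra homomorphism $\theta$ defined on a subalgebra of $\mathcal D$.

**Step 4: coordinates are sent to functions.** Suppose $\theta(z_i)$ is defined and has order zero, as it does for $i\in V$. Then $\theta(M_i)=[\bar L,\theta(z_i)]$ has order at most one. With $Y_1=[M_i,L]$, every $\theta(z_i^lY_k)$ therefore has order at most two.

By Lemmas A.1 and A.2, $\theta(\varphi)$ is defined and has order at most two for *every* polynomial $\varphi$ in $z_{\mathrm{Pa}(i)}$. For $j\in\mathrm{Pa}(i)$, this applies to $\theta(z_j)^3=\theta(z_j^3)$. Orders add under multiplication, because principal symbols lie in an integral domain. Thus $\theta(z_j)$ has order zero.

By induction along paths to $V$, every $\Phi_j=\theta(z_j)$ is a power series. Matching gives $\Phi(0)=0$, and closedness gives $\theta(\varphi)=\varphi\circ\Phi$ for all $\varphi\in\mathbb R[[z]]$.

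**Step 5: the change of variables.** Applying $\theta$ to $[[L,z_j],z_l]=g_j^2\mathbf 1_{j=l}$ yields

$$\sum_a\bar g_a^2\,\partial_a\Phi_j\,\partial_a\Phi_l=(g_j^2\circ\Phi)\,\mathbf 1_{j=l}.\tag{2}$$

In particular $\Phi$ is formally invertible. Since $\partial_j=g_j^{-2}(M_j-f_j)$, the operator $\theta(\partial_j)$ is defined and has order at most one. Its commutators with the $\Phi_l$ show that it equals $\partial/\partial\Phi_j+c_j$ for some series $c_j$. Hence $\theta$ maps $\mathcal D$ onto $\bar{\mathcal D}$.

Matching gives $(\theta(B)c_j)(0)=(B\partial_j1)(0)=0$ for all $B$, so $c_j=0$. Thus $\theta$ is the change of variables by $\Phi$, and it carries $L$ to $\bar L$.

By (2), $\Phi$ is a formal isometry between the metrics $\sum d\bar z_j^2/\bar g_j^2$ and $\sum dz_j^2/g_j^2$. It preserves formal geodesics through zero, so it is linear in analytic normal coordinates and hence convergent. Both metrics are complete, because $g$ and $\bar g$ grow at most linearly.

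An isometry between connected open subsets of complete, simply connected analytic Riemannian manifolds extends to a global isometry (Kobayashi and Nomizu, 1963, Ch. VI, §6). By analyticity, the extension of $\Phi$ still intertwines the generators and satisfies $\Phi_i=\bar z_i$ for $i\in V$. Equation (2) then gives $\partial_i\Phi_j=0$ for $i\in V$ and $j\in H$. This proves part 2.

For part 3, the observed diffusion constants agree by (2). After both models are rescaled to unit diffusion, $\Phi$ is a rigid motion preserving the observed coordinates, and Lemma A.4 applies. ∎

### A.3 Identifiability from an unknown initial distribution

Assume the hypotheses of Theorem 4.2. Quadratic variation identifies the observed diffusion constants, so we rescale to $g=\bar g=1$. By Girsanov's theorem, $Z_t$ and $\bar Z_t$ have laws equivalent to Lebesgue measure for $t>0$.

A *match* consists of rooted sets $S,\bar S$ and a rigid motion $\tau:\mathbb R^S\to\mathbb R^{\bar S}$ that preserves the observed coordinates, such that the processes $\tau(Z_S)$ and $\bar Z_{\bar S}$ have the same law. The sets $S=\bar S=V$ give a match. We show that a match can be enlarged unless it covers both models.

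Fix a match, and let $R$ be the linear part of $\tau$. Let $\mathcal P$ be the algebra of pairs generated by $(L,\bar L)$ and $(\ell\circ\tau,\ell)$, for affine functions $\ell$ on $\mathbb R^{\bar S}$. For $e\in\mathbb R^S$, it pairs $M_e=e\cdot(\nabla+f)$ with $\bar M_{Re}$. As $R$ is orthogonal, it also pairs

$$L_S=L-\tfrac12\sum_{i\in S}M_i^2=\tfrac12\sum_{j\notin S}M_j^2-\tfrac12\big(|f|^2+\operatorname{div}f\big)$$

with $\bar L_{\bar S}$. Since $[M_i,M_j]=\Omega_{ij}$, for $i\in S$ we have

$$[M_i,L_S]=\sum_{j\notin S}\big(\Omega_{ij}M_j+\tfrac12\partial_j\Omega_{ij}\big)-\tfrac12\partial_i\big(|f|^2+\operatorname{div}f\big).\tag{3}$$

Write $\operatorname{ad}_AB=[A,B]$. Let $\mathfrak g_1\subseteq\mathcal P$ be the span of the pairs obtained from $(L_S,\bar L_{\bar S})$ by one or more commutators with pairs $(M_e,\bar M_{Re})$. Let $\mathfrak g$ be the Lie algebra it generates. Both spaces have countable dimension. We describe first components; the same statements hold for second components.

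By (3), each $Y\in\mathfrak g$ has the form $v_Y\cdot\nabla+c_Y$. Its *vector part* $v_Y$ takes values in $\mathbb R^N$, where $N$ is the set of neighbours of $S$ outside $S$. The field $v_Y$ and its derivatives are bounded, while $c_Y$ and its derivatives grow at most linearly. Indeed, these bounds hold for $M_e$ and for (3), and brackets preserve them.

Let $\mathfrak h\subseteq\mathfrak g$ be the ideal of pairs whose vector parts vanish in both models. Its elements are pairs of functions.

**Lemma A.5 (Hidden functions with a common law).** *Let $(u_a,\bar u_a)_{a\ge1}$ list the coordinates of $(\tau(z_S),\bar z_{\bar S})$ and a spanning sequence of $\mathfrak h$. Then the processes $(u_a(Z))_a$ and $(\bar u_a(\bar Z))_a$ have the same law.*

*Proof.* The spatial derivatives of the stochastic flow are bounded on $[0,T]$. The semigroup $P_s$ therefore preserves smooth functions whose derivatives have polynomial growth, and $\partial_sP_s=P_sL=LP_s$ on this space.

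For polynomials $\varphi_a$ in the matched coordinates, the moments

$$\mathbb E\,(P_{s_1}\varphi_1\cdots P_{s_n}\varphi_n1)(Z_0),\qquad s_a\ge0,\quad\textstyle\sum_as_a<T,$$

agree in the two models. Differentiating in $s_a$ inserts $L$, and setting $s_a=0$ removes $P_{s_a}$. The equality thus persists when the $\varphi_a$ are replaced by arbitrary paired elements of $\mathcal P$. In particular all mixed moments of the variables $u_a(Z_t)$ agree. These variables have exponential moments, since $u_a$ grows at most linearly, so their moments determine their joint laws. ∎

The next two lemmas show that $\mathfrak h$ carries information about hidden variables. Place a regular point at the origin and restrict to the slice $z_S=0$. Write $O_m$ for terms vanishing to order at least $m$ on this slice.

**Lemma A.6 (Prescribed jets).** *For each $j\in N$ and each $m$, the space $\mathfrak g_1$ contains*

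1. *an element with vector part $z_je_j+O_m$;*
2. *an element with vector part $O_m$ and function part $z_j^2+O_m$.*

*Proof.* By Assumption 3, $j\in\mathrm{Pa}(i)$ for some $i\in S$. The operator $Y_k=\operatorname{ad}_{M_i}^kL_S$ has vector components

$$v_{Y_k}^l=\partial_i^{k-1}\Omega_{il}=\partial_i^kf_l-\partial_l\partial_i^{k-1}f_i,\qquad l\notin S.\tag{4}$$

Form a matrix whose $k$th column lists the Taylor coefficients on the slice, up to degree $m$, of $\partial_i^{k-1}f_i$ and of $\partial_i^kf_l$ for the children $l\notin S$ of $i$. Omit coefficients that the graph forces to vanish. The entries are algebraically independent, so the rows are linearly independent.

Some combination of columns therefore gives $-z_j^2/2$ in the $f_i$ block and zero in the other blocks. By (4), this proves part 1. By (3), Lemma A.1 applies to these $Y_k$. Approximating $z_j^2$ and setting $z_S=0$ proves part 2. ∎

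**Lemma A.7 (An identity that isolates a function).** *If $N$ or $\bar N$ is nonempty, some $(h,\bar h)\in\mathfrak h$ satisfies $\partial_jh\not\equiv0$ for a $j\in N$, or $\partial_j\bar h\not\equiv0$ for a $j\in\bar N$.*

*Proof.* Consider multilinear Lie polynomials $A(y_1,\dots,y_n;x_1,\dots,x_k)$ that are alternating in the $y$ variables. Let $\kappa(n)$ be the least $k$ for which such a polynomial takes a value outside $\mathfrak h$ on $\mathfrak g$, with $\kappa(n)=\infty$ if there is none. Lemma A.6 gives $\kappa(1)=0$.

Each term of a multilinear Lie polynomial in $n+k$ vector fields contains exactly $n+k-1$ derivatives. Expand the fields in monomial vector fields at a point. A nonzero contribution at that point requires their degrees to sum to $n+k-1$, and requires the $n$ alternating monomials to be distinct. If $C$ bounds the number of monomial fields of degree below four in either model, then

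$$n+\kappa(n)-1\ge4(n-C).$$

So $\kappa(n+1)\le\kappa(n)+2$ cannot hold for every $n$. Take the first $n$ with

$$\kappa(n+1)>\kappa(n)+2.\tag{5}$$

Then $\kappa(n)$ is finite. Choose a polynomial $A$ attaining $\kappa(n)$, and arguments $y_1,\dots,y_n,x$ in $\mathfrak g$ at which its vector part is nonzero in one model, say the first.

For $y_0,E\in\mathfrak g$, set $\Theta=\operatorname{ad}_E(\operatorname{ad}_E+1)$ and

$$\Lambda=\sum_{a=0}^n(-1)^a\,[A_a,\Theta y_a],\qquad A_a=A(y_0,\dots,\widehat{y_a},\dots,y_n;x).$$

This is a sum of values of two multilinear polynomials that alternate in $n+1$ variables and have at most $\kappa(n)+2$ others. By (5), $\Lambda\in\mathfrak h$.

By analyticity, there are a regular point, taken as the origin, and a $j\in N$ with $v_{A_0}^j(0)\ne0$. All the operators are tangent to the subspace $\mathbb R^N$, and we restrict them to it.

By Lemma A.6, choose $E$ with $v_E=\sum_{l\in N}z_le_l+O_2$. On vector parts, $\operatorname{ad}_E+1$ removes the constant term, and $\operatorname{ad}_E$ then removes the linear term. Thus $v_{\Theta y}=O_2$ for every $y\in\mathfrak g$.

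Choose $y_0$ as in part 2 of Lemma A.6, with $m$ large. Then $c_{\Theta y_0}=6z_j^2+O_3$. For $a\ge1$, the element $A_a$ has $y_0$ as an argument, so $v_{A_a}=O_2$. The function part of a bracket $[Y,Y']$ is $v_Y\cdot\nabla c_{Y'}-v_{Y'}\cdot\nabla c_Y$. Hence every summand with $a\ge1$ has function part $O_2$, and

$$\Lambda=12\,v_{A_0}^j(0)\,z_j+O_2.$$

Its derivative in $z_j$ is nonzero. ∎

The following lemma turns equality of laws into a rigid motion.

**Lemma A.8 (Matching coordinates).** *Let $U,\bar U$ be continuous semimartingales in $\mathbb R^d,\mathbb R^{\bar d}$ with quadratic covariation $tI$, having densities at some time $t\in(0,T)$. Let $\Xi,\bar\Xi$ be injective maps with countably many analytic components. If $\Xi(U)$ and $\bar\Xi(\bar U)$ have the same law, then $d=\bar d$ and $\Xi=\bar\Xi\circ\tau'$ for a rigid motion $\tau'$. Moreover, $\tau'(U)$ has the law of $\bar U$.*

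*Proof.* Append all functions $\nabla\Xi_a\cdot\nabla\Xi_b$ to $\Xi$, obtaining $\Xi^+$. Along the path these are derivatives of quadratic covariations, so $\Xi^+(U_t)$ and $\bar\Xi^+(\bar U_t)$ have the same law. By injectivity and the constant rank theorem, the Jacobian of $\Xi$ has rank $d$ somewhere, hence almost everywhere. The same holds for $\bar\Xi$ with $\bar d$. Comparing the ranks of the Gram matrices gives $d=\bar d$.

Choose $d$ components $\pi$ of $\Xi$ whose Gram determinant is nonzero almost everywhere. The corresponding components $\bar\pi$ have the same property. Cover the nonsingular set of $\bar\pi$ by countably many balls on each of which it is a diffeomorphism onto its image. For one such ball $B$, the set of $u$ with $\Xi^+(u)\in\bar\Xi^+(B)$ has positive measure.

On this set $\Xi^+=\bar\Xi^+\circ\tau'$, where $\tau'=(\bar\pi|_B)^{-1}\circ\pi$. By analyticity, the identity holds on a nonempty connected open set. Equality of the Gram matrices makes the Jacobian of $\tau'$ orthogonal there, so $\tau'$ is the restriction of a rigid motion. The identity $\Xi=\bar\Xi\circ\tau'$ then extends to $\mathbb R^d$. The last claim follows because $\bar\Xi$ has a Borel inverse on its image. ∎

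*Proof of Theorem 4.2.* Suppose the match does not cover both models. Every node has a path to $V$, so $N$ or $\bar N$ is nonempty. Let $J\subseteq N$ consist of the $j$ on which some first component of $\mathfrak h$ depends, and define $\bar J$ likewise. By Lemma A.7, they are not both empty.

**Step 1: new functions with a common law.** Let $\mathcal V(z)=\operatorname{span}\{\nabla u_a(z)\}$, which contains $\mathbb R^S$. If $j\in N\setminus J$, then $e_j\perp\mathcal V(z)$.

If $j\in J$, then almost every $z$ is regular and has $\partial_jh(z)\ne0$ for some $h\in\mathfrak h$. Take $Y$ from part 1 of Lemma A.6 at $z$. The function $[Y,h]=v_Y\cdot\nabla h$ lies in $\mathfrak h$, and its gradient at $z$ is $\partial_jh(z)e_j$ modulo $\mathbb R^S$. Thus $e_j\in\mathcal V(z)$.

For almost every $z$, the orthogonal projection of $v_Y$ onto $\mathcal V(z)$ is therefore its $J$-component, for every $Y\in\mathfrak g$. Hence

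$$q_{YY'}:=\sum_{j\in J}v_Y^jv_{Y'}^j=\lim_{n\to\infty}b_{Y,n}^\top\,\Gamma_n^\dagger\,b_{Y',n}\qquad\text{almost everywhere}.$$

Here $b_{Y,n}=([Y,u_a])_{a\le n}$, $\Gamma_n=(\nabla u_a\cdot\nabla u_b)_{a,b\le n}$, and $\dagger$ is the pseudoinverse. The entries of $b_{Y,n}$ lie in $\mathfrak h$, and those of $\Gamma_n$ are obtained from quadratic covariations.

Let $\Xi$ list $\tau(z_S)$ and the $q_{YY'}$, for $Y,Y'$ in a spanning sequence of $\mathfrak g_1$. By Lemma A.5 and the existence of densities, the processes $\Xi(Z)$ and $\bar\Xi(\bar Z)$ have the same law.

**Step 2: these functions determine new coordinates.** Put

$$S'=S\cup\bigcup\{\mathrm{Pa}_{ij}:i\in S,\ j\in J,\ i\text{ adjacent to }j\}.$$

This set contains $J$. It is rooted, because each node of $J$ has a child in $S$, and every other new node has a child in $S\cup J$. For $Y\in\mathfrak g_1$, the component $v_Y^j$ is a linear combination of derivatives of the $\Omega_{ij}$, $i\in S$. So $\Xi$ depends only on $z_{S'}$.

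Suppose $\Xi(z)=\Xi(z')$. Then $z_S=z_S'$, and for $Y\in\mathfrak g_1$ the $J$-component of $v_Y$ vanishes at $z$ whenever it vanishes at $z'$. For each $j\in J$, there are therefore constants $c_l$ with

$$v_Y^j(z)=\sum_{l\in J}c_l\,v_Y^l(z')\qquad\text{for all }Y\in\mathfrak g_1.$$

By (4) and analyticity, $\Omega_{ij}(z+se_i)=\sum_lc_l\,\Omega_{il}(z'+se_i)$ for all $s$ and all $i\in S$. Assumption 4 gives $z_{S'}=z'_{S'}$. Thus $\Xi$ is injective on $\mathbb R^{S'}$, and likewise $\bar\Xi$ on $\mathbb R^{\bar S'}$.

**Step 3: conclusion.** Lemma A.8 gives a match between $S'$ and $\bar S'$. It preserves the observed coordinates because they are components of $\Xi$, and it is strictly larger than the previous match.

After finitely many repetitions, a rigid motion $\tau$ carries the law of $Z$ to that of $\bar Z$. Uniqueness of the semimartingale decomposition and full support give $\bar f\circ\tau=Rf$. A rigid motion that preserves $z_V$ acts separately on $z_H$, so the models are causally equivalent. Applying Lemma A.4 in both directions shows that the graphs are isomorphic. ∎

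### A.4 Genericity, necessity and consistency

*Proof of Proposition 3.1.* There are countably many candidate relations in Assumption 2. For each, clear denominators and choose a point at which one of its coefficients is nonzero. The relevant derivatives of $f$ have a joint density at that point, so the relation fails almost surely.

For Assumption 4, fix adjacent $i,j$. Consider parameters $(z,z',c)$ with $z_i=z_i'$ and $z_{\mathrm{Pa}_{ij}}\ne z'_{\mathrm{Pa}_{ij}}$. They form an open subset of a space of dimension less than $3D$. Define the Gaussian field

$$\Big(\Omega_{ij}(z+ae_i)-\sum_{l\ne i}c_l\,\Omega_{il}(z'+ae_i)\Big)_{a=1,\dots,3D}.$$

Either $i\to j$ and $z,z'$ differ on $\mathrm{Pa}(j)$, or $j\to i$ and they differ on $\mathrm{Pa}(i)$. Accordingly, the evaluation $\partial_if_j(z+ae_i)$ or $\partial_jf_i(z+ae_i)$ occurs exactly once in the field, in component $a$. The covariance matrix is thus nonsingular, and it is continuous in the parameters.

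Bulinskaya's lemma states that a $C^1$ random field into a space of higher dimension, with locally uniformly bounded densities, almost surely has no zero (Azaïs and Wschebor, 2009, Ch. 6). This gives Assumption 4. ∎

*Proof of Proposition 3.2.* Call the two nodes 1 and 2, and put $b=(e_1+e_2)/\sqrt2$. Add a hidden variable $U$ with an independent Brownian motion $W'$, and define

$$dZ=\big(f(Z)+b\rho\big)\,dt+dW,\qquad dU=b\cdot f(Z)\,dt+dW',\qquad\rho=U-b\cdot Z.$$

Take $\rho_0\sim\mathcal N(0,1)$ independent of $Z_0,W,W'$. Then $d\rho=-\rho\,dt+dW'-b\cdot dW$, so $\mathbb E\rho_t^2=1$.

The process $I_t=W_t+b\int_0^t\rho_s\,ds$ is centred Gaussian and independent of $Z_0$. The function $c(t)=\mathbb E[\rho_tI_t]$ satisfies $c'=-c+b-b$ and $c(0)=0$, so it vanishes. Hence $\mathbb E[\rho_tI_s]=e^{-(t-s)}c(s)=0$ for $s\le t$. It follows that $\mathbb E[I_tI_s^\top]=\min(s,t)\,\mathrm{Id}$, so $I$ is a Brownian motion.

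Since $dZ=f(Z)\,dt+dI$, the law of $Z$ is unchanged. The new drift of each of the nodes 1 and 2 has derivative $-1/2$ in the other. ∎

*Proof of Corollary 4.3.* We use Doob's argument. The law of one sampled series determines the joint laws of $X$ at almost all tuples of times. By path continuity of $Z$, it determines the observed law. By Theorem 4.1, applied in both directions, or by Theorem 4.2, this determines the dimension and the graph class.

The countably many classes thus have disjoint analytic sets of sampling laws, which Lusin's separation theorem places in disjoint Borel sets. The sampling law is almost surely the limit of the empirical measures. The true class is therefore almost surely a measurable function of the infinite sample, and martingale convergence sends its posterior probability to one. ∎
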